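# The Minimax Regret of Online Composite Optimization with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online composite optimization when the learner keeps only $M$ bits between rounds. Saving memory is a principal reason for using regularizers such as the $\ell_1$-norm, but existing regret bounds do not say how much can be saved. We answer this question for every compact convex domain and every convex regularizer, with convex losses that are Lipschitz in the Euclidean norm. Let $\mathcal R_T$ be the minimax regret with unlimited memory, and let $\varepsilon(M)$ be the best accuracy to which solutions of the *offline* problem can be written with $M$ bits. We prove that the minimax regret with $M$ bits is $\mathcal R_T+T\varepsilon(M)$, up to a factor close to 2, an additive constant, and a $\mathrm{polylog}(T)$ factor in $M$. None of these depends on the dimension. Thus, learning against an adaptive adversary takes hardly more memory than writing down the answer. For smooth convex and strongly convex losses, we also attain the known bounds for the Stochastically Extended Adversarial (SEA) model with memory of the same form. The main tool is a deterministic sketch that preserves the suboptimality of every candidate solution up to a small relative error.

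## 1 Introduction

Online composite optimization is a standard framework for learning structured models from streaming data [Duchi and Singer, 2009, Xiao, 2009, Duchi et al., 2010]. In round $t$, the learner picks $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ of diameter $D$ and pays $f_t(x_t)+r(x_t)$. The environment chooses the convex $G$-Lipschitz function $f_t$, while the convex regularizer $r$ is fixed and known. Performance is measured by

$$\mathrm{Regret}_T(u)=\sum_{t=1}^T[f_t(x_t)+r(x_t)]-\sum_{t=1}^T[f_t(u)+r(u)],\qquad \mathrm{Regret}_T=\max_{u\in\mathcal X}\mathrm{Regret}_T(u).$$

Wang et al. [2024] analyze this problem in the SEA model of Sachs et al. [2022], which interpolates between stochastic and adversarial environments. Their bounds match those known for $r=0$, and they conclude that the benefits of a regularizer cost nothing in regret. One benefit they have in mind is cheap storage, which also motivated early work on sparse online learning [Langford et al., 2009]. However, their theorems do not quantify this benefit. Nor is it automatic: dual averaging outputs sparse decisions but stores a dense sum of gradients. This leads us to ask *how much memory a given regularizer saves, and what the saving costs in regret.*

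There is an obvious limit. A learner with regret $\varepsilon T$ must be able to express an $\varepsilon$-minimizer of $f+r$ for every admissible $f$. We call the number of bits this takes the *description length*. It is a static quantity, and in other problems learning takes far more memory than the answer does. For instance, naming one of $n$ experts takes $\log_2 n$ bits, but sublinear regret against an adaptive adversary takes $\widetilde\Omega(\sqrt n)$ bits [Peng and Rubinstein, 2023].

We show that in online composite optimization the description length is essentially the only limit. The difficulty is that the possible solutions, such as sparse vectors, form a non-convex set, and their cumulative losses are too expensive to store. For the $\ell_1$-norm, storing them within $\varepsilon T$ amounts to storing every coordinate of the average gradient to accuracy of order $\varepsilon$.

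Our sketch instead stores the loss of each candidate with an error proportional to its current suboptimality. A slight discounting of the past pays for these errors. To encode such an approximation briefly, we prove that it suffices to control quadratically many linear tests, obtained by rounding midpoints of candidates. Our contributions are as follows.

- For every $\mathcal X$ and $r$, we characterize the minimax regret with bounded memory (Theorem 1). The upper and lower bounds involve the same description length, at the same Lipschitz constant and accuracy. The unrestricted minimax regret is multiplied by only $1+\nu$, for any $\nu>0$.
- We construct a deterministic sketch of cumulative composite losses with relative error (Theorem 3). Its size is the description length times a polylogarithmic factor.
- For composite SEA, we recover the convex and strongly convex bounds of Wang et al. [2024] with bounded memory (Theorems 4 and 5).
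- We derive the consequences for constrained, sparse and low-rank learning. For the $\ell_1$-norm, we also give a linear-time algorithm (Theorem 6).

The general results concern memory only. Apart from Theorem 6, our algorithms are not computationally efficient.

## 2 Related work

**Online composite optimization.** Duchi and Singer [2009], Xiao [2009] and Duchi et al. [2010] obtain $O(\sqrt T)$ regret for convex losses and $O(\log T)$ regret under strong convexity. Scroccaro et al. [2023] give gradient-variation bounds. These analyses do not bound the memory in terms of $r$.

**SEA model.** Sachs et al. [2022] and Chen et al. [2024] bound the regret by the stochastic variance and adversarial variation of the gradients, and Wang et al. [2024] add a regularizer. These works build on optimistic online learning [Chiang et al., 2012, Rakhlin and Sridharan, 2013]. We use their decomposition of gradient differences and their cancellation by negative stability terms.

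**Learning with bounded memory.** Raz [2016] shows that learning parities from subexponentially many samples takes memory quadratic in the description length. Memory-regret trade-offs for experts are established by Srinivas et al. [2022], Peng and Zhang [2023] and Peng and Rubinstein [2023]. Steinhardt and Duchi [2015] study sparse regression with i.i.d. data, and Tai et al. [2018] sketch linear classifiers. For offline convex optimization, Woodworth and Srebro [2019] observe a packing lower bound, which our lower bounds adapt. Superlinear memory is needed for optimal query complexity at high accuracy [Marsden et al., 2022, Blanchard, 2024, Menart et al., 2026]. To our knowledge, no earlier result characterizes the memory-regret trade-off for a general domain or regularizer.

**Metric entropy.** For $r=0$, compressing gradients is related to the duality of covering numbers, proved for Euclidean balls by Artstein et al. [2004]. Our Lemma 2 can be viewed as a relative-error analogue. Its proof is inspired by the geometric lemma of Milman and Szarek [2000] on convex hulls of few points, and uses Maurey's empirical method and the covering argument of Zhang [2002]. The streaming structure is the merge-and-reduce scheme of Bentley and Saxe [1980].

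## 3 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $T\ge2$, and $L=\lceil\log_2(2T)\rceil$.

### 3.1 Assumptions

Assumptions 1 and 2 always hold. Assumption 4 replaces Assumption 3 in Section 5.

**Assumption 1.** *The set $\mathcal X$ is compact and convex, contains $0$, and has diameter $D>0$.*

**Assumption 2.** *The regularizer $r:\mathcal X\to\mathbb R$ is convex and lower semicontinuous.*

**Assumption 3.** *Each $f_t$ is convex and $G$-Lipschitz. The learner observes a subgradient $g_t$ at $x_t$ with $\|g_t\|\le G$.*

**Assumption 4.** *Each $f_t$ is drawn from a distribution $\mathcal D_t$ that may depend on the past. Its gradients have norm at most $G$, and the learner observes $g_t=\nabla f_t(x_t)$. The function $F_t=\mathbb E_{\mathcal D_t}f_t$ satisfies $\nabla F_t=\mathbb E_{\mathcal D_t}\nabla f_t$. It is $H$-smooth and $\lambda$-strongly convex for known $H$ and $\lambda\ge0$.*

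### 3.2 Memory and description length

We use the standard model, as in Blanchard [2024]. An *$M$-bit learner* has a state $s_t\in\{0,1\}^M$. It plays $x_t=\mathrm{Dec}_t(s_{t-1})$ and updates $s_t=\mathrm{Upd}_t(s_{t-1},g_t)$. These maps are arbitrary and may depend on $\mathcal X,r,G,T$. Let $\mathcal R_T(M)$ be the minimax value of $\mathrm{Regret}_T$ over deterministic $M$-bit learners under Assumption 3. Let $\mathcal R_T$ be the value without a memory limit.

**Definition 1.** *A finite set $\mathcal N\subset\mathcal X$ is a $(G,\varepsilon)$-codebook if there is a map $\pi:\mathcal X\to\mathcal N$ with*

$$r(\pi(u))+G\|\pi(u)-u\|\le r(u)+\varepsilon\quad\text{for all }u\in\mathcal X.\tag{1}$$

*The description length $B(G,\varepsilon)$ is the least value of $\log_2|\mathcal N|$. Its inverse is $\varepsilon_G(M)=\inf\{\varepsilon>0:B(G,\varepsilon)\le M\}$.*

Equivalently, $\mathcal N$ contains an $\varepsilon$-minimizer of $f+r$ for every convex $G$-Lipschitz $f$. For one direction, apply (1) to a minimizer. For the other, take $f=G\|\cdot-u\|$.

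Codebooks exist: cover $\mathcal X$ by finitely many compact subsets of diameter at most $\varepsilon/G$ and minimize $r$ on each. We always discard codewords with $r(v)>\min_{\mathcal N}r+GD$, since the minimizer of $r$ on $\mathcal N$ can replace them in (1). Hence

$$|r(v)-r(v')|\le GD\quad\text{for all }v,v'\in\mathcal N.\tag{2}$$

## 4 Minimax regret with bounded memory

This section states the characterization and describes the sketch behind it. All proofs are in the appendices.

### 4.1 The characterization

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1–3, the following hold for all $\varepsilon>0$ and $\nu\in(0,1]$.*

*(a) A deterministic learner with at most $C\nu^{-2}L^7(1+B(G,\varepsilon))$ bits ensures*

$$\mathrm{Regret}_T\le(1+\nu)(\mathcal R_T+\varepsilon T+GD).$$

*(b) A deterministic learner with $\mathrm{Regret}_T\le\varepsilon T$ on all constant sequences $f_1=\dots=f_T$ needs at least $B(G,\varepsilon)-\log_2T$ bits.*

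*Consequently, for $M\ge2C\nu^{-2}L^7$,*

$$\max\{\mathcal R_T,\;T\varepsilon_G(M+\log_2T)\}\le\mathcal R_T(M)\le(1+\nu)\Big(\mathcal R_T+T\varepsilon_G\Big(\frac{\nu^2M}{2CL^7}\Big)+GD\Big).$$

**Remark.** The quantity $\mathcal R_T$ is the exact value for the given $\mathcal X$ and $r$. It is always $O(GD\sqrt T)$, and any improvement due to the curvature of $r$ is retained. The cost of learning and the cost of storage simply add up.

**Remark.** Part (a) holds against adaptive adversaries, while part (b) uses an environment with no noise and no variation. The memory term is therefore the same in stochastic and adversarial environments.

Neither randomization nor smoothness removes the lower bound.

**Theorem 2.** *Let both maps of an $M$-bit learner read a random seed that is not charged to the memory. If its expected regret is at most $\varepsilon T$ on all constant sequences, then $M\ge B(G/2,8\varepsilon)-1$. If this guarantee holds only for constant sequences of quadratics with Hessian $\frac{G}{2D}I$, then $M\ge B(G/2,8\sqrt{GD\varepsilon})-1$.*

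### 4.2 A sketch with relative error

Fix a $(G,\varepsilon)$-codebook $\mathcal N$. We identify $P=(z,\tau)\in\mathbb R^{d+1}$ with the function $P(x)=\langle z,x\rangle+\tau r(x)$, and write

$$\tau(P)=\tau,\qquad \Delta_P(v)=P(v)-\min_{\mathcal N}P,\qquad \mathbf e=(0,1),\qquad p_t=(g_t,1).$$

Cumulative linearized losses lie in the cone $\mathcal C=\{(z,\tau):\|z\|\le G\tau\}$. By (1),

$$P(\pi(u))\le P(u)+\tau(P)\varepsilon\quad\text{for all }P\in\mathcal C,\ u\in\mathcal X.\tag{3}$$

**Theorem 3.** *For $\nu\in(0,1]$, Algorithm 1 uses $O(\nu^{-2}L^7\log(2|\mathcal N|))$ bits. On any inputs with $\|g_t\|\le G$, its state after round $t\le T$ determines $P_t\in\mathcal C$, with $P_0=\mathbf e$ and $(t+1)/2\le\tau(P_t)\le t+1$. Write $P_t^-=P_{t-1}+p_t$. There are reals $c_t$, functions $q_t$ on $\mathcal N$, and numbers $\beta_t\ge0$ with $\sum_t\beta_t\le\nu$, such that for all $v\in\mathcal N$,*

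$$P_t(v)+c_t=P_t^-(v)-q_t(v),\qquad 0\le q_t(v)\le\beta_t\big(\Delta_{P_t^-}(v)+\varepsilon t+GD\big).\tag{4}$$

**Remark.** Up to a common shift, the sketch never overestimates a loss. It can underestimate substantially only for codewords that are far from optimal.

To describe the algorithm, rescale so that $G=1$. Then $\mathcal C$ is the self-dual Lorentz cone. Write $P\succeq Q$ if $P-Q\in\mathcal C$, and let $\det(z,\tau)=\tau^2-\|z\|^2$. We measure increments in a norm adapted to a base point $A$. This is what avoids any loss in the Lipschitz constant.

**Lemma 1.** *Each $A\succeq\mathbf e$ determines a linear functional $\operatorname{tr}$ and an inner-product norm $|\cdot|$ on $\mathbb R^{d+1}$ with the following properties.*

*(a) $\operatorname{tr}A=1$. For every $E$, the number $\operatorname{tr}E$ lies in $[-|E|,|E|]$, and $-|E|A\preceq E\preceq|E|A$.*

*(b) If $E\in\mathcal C$, then $|E|\le2\operatorname{tr}E$ and $\det(A+E)\ge(1+2\operatorname{tr}E)\det A$.*

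The next lemma is the central step. Its set $\mathcal Q$ does not depend on the current loss $Y$, so a stored index remains decodable after $Y$ is forgotten.

**Lemma 2.** *Let $A\succeq\mathbf e$, $0<\theta\le1/42$ and $\bar\varepsilon=8L\varepsilon+D/T$. There is a set $\mathcal Q\subset\mathcal C$ with $\log|\mathcal Q|=O((\theta^{-2}+L)\log(2|\mathcal N|))$ and the following property. For all $E\in\mathcal C$ with $\operatorname{tr}E\le1$ and all $Y\succeq A$ with $\operatorname{tr}Y\le7$, there are $E'\in\mathcal Q$ and $c\in\mathbb R$ such that*

$$0\le\operatorname{tr}(E'-E)\le6\theta\operatorname{tr}Y,\qquad 0\le\tau(E'-E)\le6\theta\tau(Y),\tag{5}$$

$$|E'(v)-E(v)-c|\le9\theta\big(\Delta_Y(v)+\tau(Y)\bar\varepsilon\big)\quad\text{for all }v\in\mathcal N.\tag{6}$$

**Algorithm 1** Relative-error sketch

**Initialization:** $\theta=\nu/(5000L^3)$, $A=\mathbf e$, $w_0=1$, and empty registers $E^0,\dots,E^{L-1}$. Empty registers count as $0$. In round $t$, use Lemmas 1 and 2 with the current $A$.

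1. Set $Y_t^-=A+\sum_iE^i+w_{t-1}p_t$.
2. If $\operatorname{tr}Y_t^-<2$, let $j$ index the lowest empty register. Otherwise let $j=L$.
3. Set $E=w_{t-1}p_t+\sum_{i<j}E^i$ and $b_t=\lceil T\operatorname{tr}E\rceil/T$. Empty the registers below $j$.
4. Let $E'$ be $b_t$ times the element given by Lemma 2 for $E/b_t$ and $Y_t^-$.
5. If $j<L$, store $E'$ in register $j$. Otherwise replace $A$ by $A+E'$, which ends an *epoch*.
6. Set $Y_t=A+\sum_iE^i$, $w_t=w_{t-1}\exp(9\theta b_t)$ and $P_t=Y_t/w_t$.

The learner of Theorem 1 plays a minimax strategy as if $P_{t-1}$ were the true cumulative loss.

## 5 Composite SEA with bounded memory

Under Assumption 4, define

$$\sigma_t^2=\sup_x\mathbb E_{\mathcal D_t}\|\nabla f_t(x)-\nabla F_t(x)\|^2,\qquad \Sigma_t^2=\sup_x\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2,$$

with $\Sigma_1=0$. Let $\sigma_{1:T}^2$ and $\Sigma_{1:T}^2$ be their expected sums, and let $\sigma_{\max}^2$ and $\Sigma_{\max}^2$ be uniform upper bounds on them.

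We move the curvature into the regularizer by setting

$$\tilde r(x)=r(x)+\tfrac\lambda2\|x\|^2,\qquad a_t=g_t-\lambda x_t,\qquad\Gamma=2(G+\lambda D).$$

Then $\|a_t\|\le\Gamma/2$. A $(\Gamma+\lambda D,\varepsilon)$-codebook for $r$ is a $(\Gamma,\varepsilon)$-codebook for $\tilde r$. Strong convexity gives $\lambda D\le2G$, so $\Gamma+\lambda D\le8G$. In this section, the codebook and the sketch refer to $(\tilde r,\Gamma)$, and $p_t(x)=\langle a_t,x\rangle+\tilde r(x)$ with $a_0=0$.

Since (4) holds only on $\mathcal N$, we optimize over distributions $\omega$ on $\mathcal N$. Let $\bar\omega$ be the mean, $\mathrm{Var}(\omega)=\mathbb E_\omega\|v-\bar\omega\|^2$, and $h(\omega)=\mathbb E_\omega h(v)$. For a parameter $\kappa>0$, define

$$\Psi_t(h)=\min_\omega\Big\{h(\omega)-\frac{\kappa_t}2\mathrm{Var}(\omega)\Big\},\qquad\kappa_t=\kappa+\frac{\lambda t}4.\tag{7}$$

**Algorithm 2** Optimistic learning on the sketch

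1. Feed $a_1,a_2,\dots$ to Algorithm 1 with $\nu=1/4$.
2. At the end of round $t-1$, while $a_{t-1}$ is available, find a minimizer $\omega_t$ in $\Psi_t(P_{t-1}+p_{t-1})$.
3. Store the index of $x_t=\pi(\bar\omega_t)$, and play $x_t$ in round $t$.

### 5.1 General convex case

**Theorem 4.** *Under Assumptions 1, 2 and 4 with $\lambda=0$, Algorithm 2 with the restart rule of Appendix A.4 uses $O(L^7(1+B(2G,\varepsilon)))$ bits. For every $u\in\mathcal X$, it ensures*

$$\mathbb E[\mathrm{Regret}_T(u)]=O\Big(D\sqrt{\sigma_{1:T}^2+\Sigma_{1:T}^2}+HD^2+GD+\varepsilon T\Big).$$

*If each $f_t$ is convex, the same bound holds for $\mathbb E[\mathrm{Regret}_T]$.*

### 5.2 Strongly convex case

**Theorem 5.** *Under Assumptions 1, 2 and 4 with $\lambda>0$, Algorithm 2 with $\kappa=48H+\Gamma/D$ uses $O(L^7(1+B(8G,\varepsilon)))$ bits. For every $u\in\mathcal X$, it ensures*

$$\mathbb E[\mathrm{Regret}_T(u)]=O\Big(\frac{\sigma_{\max}^2+\Sigma_{\max}^2}{\lambda}\log\Big(2+\frac{\sigma_{1:T}^2+\Sigma_{1:T}^2}{\sigma_{\max}^2+\Sigma_{\max}^2}\Big)+HD^2+GD+\varepsilon T\Big).$$

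**Remark.** With $\varepsilon=GD/T$, these match the rates in Theorems 1 and 3 of Wang et al. [2024]. Neither algorithm needs to know the variance or the variation.

## 6 Implications

**Constrained learning.** For $r=0$, a codebook is an $(\varepsilon/G)$-net, and $\mathcal R_T=\Theta(GD\sqrt T)$. Theorem 1 immediately gives the following.

**Corollary 1.** *Let $r=0$, and let $\rho(M)$ be the least radius at which $2^M$ balls cover $\mathcal X$. For absolute constants $c,C'>0$ and $M\ge C'L^7$,*

$$c\big(GD\sqrt T+GT\rho(M+L)\big)\le\mathcal R_T(M)\le C'\big(GD\sqrt T+GT\rho(M/(C'L^7))\big).$$

For the unit $\ell_1$-ball, $\rho(M)=\Theta(\sqrt{\log(1+d/M)/M})$ when $\log_2(2d)\le M\le d$ [Schütt, 1984]. Hence $\mathcal R_T(M)=\widetilde\Theta(G\sqrt T+GT/\sqrt M)$ for $\mathrm{polylog}(dT)\le M\le d/2$.

**Sparse and low-rank learning.** Let $\mathcal X$ be the Euclidean ball of radius $R$ around $0$. For a regularization weight $\mu$, put $k=\lfloor G^2/\mu^2\rfloor$.

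**Corollary 2.** *Let $G/2\le G'\le8G$ and $\varepsilon\le cGR$ for a small absolute constant $c$.*

*(a) If $r=\mu\|\cdot\|_1$ and $16\le k<d$, then $B(G',\varepsilon)=\Theta\big(k\log(2d/k)+k\log(GR/\varepsilon)\big)$.*

*(b) If $r$ is $\mu$ times the trace norm on $n\times n$ matrices and $16\le k<n$, then $B(G',\varepsilon)=\Theta(kn\log(GR/\varepsilon))$.*

Thus $k\log(2d/k)$ bits in case (a), and $kn$ bits in case (b), are necessary and sufficient for the minimax rate, up to $\mathrm{polylog}(T)$ factors. The same memory suffices for both SEA rates. Without the regularizer, the corresponding quantities are $d$ and $n^2$.

For the $\ell_1$-norm, combining the rule of Misra and Gries [1982] with dual averaging gives an efficient learner. Let $S_c$ denote coordinatewise soft-thresholding at level $c$, and let $\Pi_{\mathcal X}$ denote projection. Start from $z_0=0$ and $b_0=0$, and put $\eta=R/(G\sqrt T)$. Round each coordinate of $g_t$ toward zero to a multiple of $\mu/T$, and use

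$$x_t=\Pi_{\mathcal X}\big(\eta S_{b_{t-1}+\mu}(z_{t-1})\big),\qquad z_t=S_{c_t}(z_{t-1}-g_t),\qquad b_t=b_{t-1}+\mu-c_t,\tag{8}$$

where $c_t$ is the $(k+1)$-th largest magnitude among the coordinates of $z_{t-1}-g_t$.

**Theorem 6.** *In the setting of Corollary 2(a), the learner (8) uses $O(k\log(dT))$ bits and $O(d)$ arithmetic operations per round. It ensures $\mathrm{Regret}_T\le GR(\sqrt T+2)$.*

## 7 Conclusion and future work

For every convex regularizer, we have shown that the memory needed for online learning is, up to polylogarithmic factors, the number of bits needed to write down a solution. With that much memory, the minimax regret and the convex and strongly convex SEA bounds are preserved.

Several questions remain. First, the factor $L^7$ is unlikely to be tight, and it would be useful to know which regularizers admit efficient sketches. Second, we do not treat exp-concave losses or unknown curvature. Third, our proof is Euclidean. Other norms may behave differently, given the recently announced counterexamples to entropy duality [OpenAI, 2026].

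## References

S. Artstein, V. Milman, and S. J. Szarek. Duality of metric entropy. *Annals of Mathematics*, 159(3), 2004.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 1980.

M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4), 2011.

S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao, and L. Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. *JMLR*, 25(178), 2024.

C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *COLT*, 2012.

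J. Duchi and Y. Singer. Efficient online and batch learning using forward backward splitting. *JMLR*, 10, 2009.

J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari. Composite objective mirror descent. *COLT*, 2010.

J. Langford, L. Li, and T. Zhang. Sparse online learning via truncated gradient. *JMLR*, 10, 2009.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

V. D. Milman and S. J. Szarek. A geometric lemma and duality of entropy numbers. *Lecture Notes in Mathematics*, 1745, 2000.

J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2(2), 1982.

OpenAI. Counterexamples to the duality conjecture for metric entropy. Preprint, github.com/openai/math, 2026.

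B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.

B. Peng and F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. *NeurIPS*, 2012.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

S. Sachs, H. Hadiji, T. van Erven, and C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. *NeurIPS*, 2022.

C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*, 40(2), 1984.

P. Z. Scroccaro, A. S. Kolarijani, and P. M. Esfahani. Adaptive composite online optimization: Predictions in static and dynamic environments. *IEEE Transactions on Automatic Control*, 68(5), 2023.

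V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.

J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

K. S. Tai, V. Sharan, P. Bailis, and G. Valiant. Sketching linear classifiers over data streams. *SIGMOD*, 2018.

Y. Wang, S. Chen, W. Jiang, W. Yang, Y. Wan, and L. Zhang. Online composite optimization between stochastic and adversarial environments. *NeurIPS*, 2024.

B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

L. Xiao. Dual averaging method for regularized stochastic learning and online optimization. *NeurIPS*, 2009.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.

## A Theoretical analysis

### A.1 Proof of Theorem 1

**Lower bound.** Let $\mathcal N$ consist of all points $\mathrm{Dec}_t(s)$, so that $|\mathcal N|\le T2^M$. On the constant sequence $f_t=G\|\cdot-u\|$, regret at most $\varepsilon T$ forces $G\|x_t-u\|+r(x_t)\le r(u)+\varepsilon$ in some round. This holds for every $u$, so $\mathcal N$ is a $(G,\varepsilon)$-codebook.

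**Upper bound.** Take a smallest codebook. For $h:\mathcal N\to\mathbb R$, define the usual conditional values of the game [Rakhlin et al., 2012]:

$$\Phi_0(h)=-\min_{\mathcal N}h,\qquad\Phi_n(h)=\min_{x\in\mathcal X}\ \max_{p=(g,1),\,\|g\|\le G}\big\{p(x)+\Phi_{n-1}(h+p)\big\}.$$

By induction, $\Phi_n$ is non-increasing and $\Phi_n(h+c)=\Phi_n(h)-c$ for constants $c$. It is also convex, being a partial minimum of a jointly convex function. The extrema exist by compactness and lower semicontinuity. We claim that

$$\Phi_n(0)\le\mathcal R_T\quad(n\le T),\qquad\Phi_n(P)\ge-\min_{\mathcal N}P-\varepsilon n\quad(P\in\mathcal C).\tag{9}$$

An adversary that always picks a maximizing $p$ forces regret at least $\Phi_n(0)$, so $\Phi_n(0)\le\mathcal R_n$. Moreover, $\mathcal R_n$ is non-decreasing, since appending the average of the previous losses cannot decrease the regret. This proves the first inequality.

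For the second, write $P=\tau p$ with $p=(g,1)$ and $\|g\|\le G$. Letting the adversary repeat $p$ gives $\Phi_n(P)\ge n\min_{\mathcal X}p-(\tau+n)\min_{\mathcal N}p$. Now apply (3).

The learner runs Algorithm 1 and plays a minimizer $x_t$ in $\Phi_{T-t+1}(P_{t-1})$. This decision depends only on $t$ and the state. With $n=T-t$,

$$p_t(x_t)+\Phi_n(P_t^-)\le\Phi_{n+1}(P_{t-1}).\tag{10}$$

By (4), on $\mathcal N$ we have $P_t+c_t\ge(1-\beta_t)P_t^-+\beta_t(\min_{\mathcal N}P_t^--\varepsilon t-GD)$. Monotonicity, convexity and (9) give

$$\begin{aligned}\Phi_n(P_t)-c_t&\le(1-\beta_t)\Phi_n(P_t^-)+\beta_t\big(\Phi_n(0)-\min_{\mathcal N}P_t^-+\varepsilon t+GD\big)\\&\le\Phi_n(P_t^-)+\beta_t(\mathcal R_T+\varepsilon T+GD).\end{aligned}$$

Combining this with (10) and summing yields

$$\sum_tp_t(x_t)\le\min_{\mathcal N}P_T+\sum_tc_t+\Phi_T(r)+\nu(\mathcal R_T+\varepsilon T+GD).$$

Fix $u$ and let $v=\pi(u)$. Since $q_t\ge0$, (4) and (3) imply

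$$P_T(v)+\sum_tc_t\le r(v)+\sum_tp_t(v)\le r(v)+\sum_tp_t(u)+\varepsilon T.\tag{11}$$

Also $\Phi_T(r)\le\mathcal R_T-\min_{\mathcal N}r\le\mathcal R_T-r(v)+GD$ by (2). Since $\mathrm{Regret}_T(u)\le\sum_t[p_t(x_t)-p_t(u)]$, part (a) follows. The final display of the theorem follows from (a), (b) and the definition of $\varepsilon_G$. ∎

### A.2 Proof of Theorem 2

Let

$$\mathcal S=\{u\in\mathcal X:r(x)+\tfrac G2\|x-u\|\ge r(u)\text{ for all }x\in\mathcal X\}.$$

Take a maximal set $\mathcal P\subset\mathcal S$ whose pairwise distances exceed $8\varepsilon/G$. For $u\in\mathcal X$, a minimizer $u'$ of $r+\frac G2\|\cdot-u\|$ lies in $\mathcal S$ by the triangle inequality. Choose $v\in\mathcal P$ within $8\varepsilon/G$ of $u'$. Since $v\in\mathcal S$, we have $r(v)\le r(u')+4\varepsilon$. Therefore $r(v)+\frac G2\|v-u\|\le r(u)+8\varepsilon$, and $\mathcal P$ is a $(G/2,8\varepsilon)$-codebook.

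Draw $u$ uniformly from $\mathcal P$ and let $f_t=G\|\cdot-u\|$. Round $t$ contributes at least $\frac G2\|x_t-u\|$ to the regret. Hence some round and some seed satisfy $\mathbb E_u\|x_t-u\|\le2\varepsilon/G$. By Markov's inequality, at least half of $\mathcal P$ lies within $4\varepsilon/G$ of the $2^M$ decisions available for that round and seed. Each decision is that close to at most one point of $\mathcal P$, so $2^M\ge|\mathcal P|/2$.

For the second claim, the optimality condition defining $\mathcal S$ gives a subgradient $s$ of $r$ at $u$, relative to $\mathcal X$, with $\|s\|\le G/2$. Use $f_t(x)=-\langle s,x\rangle+\frac G{4D}\|x-u\|^2$, which is $G$-Lipschitz on $\mathcal X$. Round $t$ contributes at least $\frac G{4D}\|x_t-u\|^2$. Thus some round and seed satisfy $\mathbb E_u\|x_t-u\|\le2\sqrt{GD\varepsilon}/G$, and the same argument applies with $\sqrt{GD\varepsilon}$ in place of $\varepsilon$. ∎

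### A.3 Proof of Theorem 3

Take $G=1$. All registers lie in $\mathcal C$, so $Y_t^-\succeq A\succeq\mathbf e$. Within an epoch, the occupied registers form a binary counter of the rounds. Since $T<2^L$, step 2 always finds an empty one.

**Invariants.** We prove by induction that $w_t\le2$ and $\sum_{i\le t}b_i\le16L^2$. Suppose this holds before round $t$.

At the start of an epoch, $\operatorname{tr}Y_{t-1}=1$. Otherwise $b_{t-1}\le1$, and (5) gives $\operatorname{tr}Y_{t-1}\le2(1+6\theta)\le3$. Since $p_t\preceq2\mathbf e\preceq2A$, we obtain $\operatorname{tr}Y_t^-\le7$ and $0<b_t\le6$. Thus Lemma 2 applies in round $t$.

We have $Y_t-Y_t^-=E'-E$ and $Y_t^-=w_{t-1}P_t^-$. By (5),

$$\tau(Y_t^-)\le\tau(Y_t)\le(1+6\theta b_t)\tau(Y_t^-).$$

Hence $\tau(Y_t)\ge t+1$ and $\tau(P_t)\le\tau(P_{t-1})+1\le t+1$. As $w_t\le2\exp(54\theta)\le4$, it follows that $\det A\le\tau(Y_t)^2\le64T^2<27^L$.

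An epoch ends with $\operatorname{tr}E'\ge\operatorname{tr}E\ge1$, which at least triples $\det A$ by Lemma 1(b). So the first $t$ rounds meet at most $3L$ epochs.

Fix an epoch and $j<L$. Until the round that ends the epoch, the total trace of registers $j,\dots,L-1$ is at most 2. By (5), it never decreases, and it grows by at least $\operatorname{tr}E$ whenever register $j$ is written. The values $\operatorname{tr}E$ in one epoch therefore sum to at most $2L+6\le5L$. Consequently,

$$\sum_{i\le t}b_i\le15L^2+1\le16L^2,\qquad\ln w_t\le144\theta L^2\le\ln2.$$

This completes the induction and also gives $\tau(P_t)\ge(t+1)/2$.

**Error.** Put $\gamma=9\theta b_t$, $\Delta=\Delta_{P_t^-}$ and $\eta=16L(\varepsilon t+D)\ge\tau(P_t^-)\bar\varepsilon$. Multiplying (6) by $b_t/w_{t-1}$ shows that, for a constant $c'$,

$$|\exp(\gamma)P_t-\Delta-c'|\le\gamma(\Delta+\eta)\quad\text{on }\mathcal N.$$

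Let $h=P_t-c'\exp(-\gamma)$. Since $(1+\gamma)\exp(-\gamma)\le1$ and $(1-\gamma)\exp(-\gamma)\ge1-2\gamma$,

$$(1-2\gamma)\Delta-\gamma\eta\le h\le\Delta+\gamma\eta.$$

Thus $q_t=\Delta+\gamma\eta-h$ lies between $0$ and $2\gamma(\Delta+\eta)$, and $P_t^--P_t-q_t$ is constant on $\mathcal N$. This proves (4) with $\beta_t=32L\gamma$. These numbers sum to at most $4608\theta L^3\le\nu$.

**Memory.** We store at most $3L$ summands of $A$ and $L$ registers. Each is specified by an integer $Tb_i\le6T$ and an index into a set $\mathcal Q$. That set depends only on the base of its epoch, so the summands can be decoded in order. The weight $w_t$ is specified by the integer $T\sum_ib_i\le16L^2T$. The total is $O(L\theta^{-2}\log(2|\mathcal N|))$ bits, as claimed. ∎

### A.4 Proof of Theorem 4

The following definitions and lemma apply for every $\lambda\ge0$. Expanding the squares gives

$$p_t(x_t)-p_t(u)=\langle g_t,x_t-u\rangle-\tfrac\lambda2\|x_t-u\|^2+r(x_t)-r(u).$$

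So, for fixed $u$, the expected sum of these terms bounds $\mathbb E[\mathrm{Regret}_T(u)]$. Define $W_n=2(\kappa D^2+\varepsilon n)$ and

$$\delta_t=p_t(x_t)+\Psi_{t-1}(P_{t-1})-\Psi_t(P_t^-),$$

$$\zeta_t=[g_t-\nabla F_{t-1}(x_t)]-[g_{t-1}-\nabla F_{t-1}(x_{t-1})]\qquad(t\ge2).$$

Adding and subtracting $\nabla F_t(x_t)$ shows that

$$\mathbb E\|\zeta_t\|^2\le3\,\mathbb E[\sigma_t^2+\Sigma_t^2+\sigma_{t-1}^2].\tag{12}$$

**Lemma 3.** *If $\kappa\ge48H+\Gamma/D$, then Algorithm 2 satisfies $\delta_t\le W_t$. Moreover, for all $n\le T$ and $u\in\mathcal X$,*

$$\sum_{t\le n}[p_t(x_t)-p_t(u)]\le\sum_{t\le n}\delta_t+2W_n,\qquad\sum_{t\le n}\delta_t\le W_n+\sum_{t=2}^n\frac{2\|\zeta_t\|^2}{\kappa_t}.$$

Now let $\lambda=0$. Run Algorithm 2 in phases, starting with $\kappa=48H+\Gamma/D$. Within a phase, store the sum of the $\delta_t$, each rounded up to a multiple of $\Gamma D/T$. If this sum exceeds $3W_n$ after $n$ rounds of the phase, double $\kappa$ and restart the algorithm and its sketch.

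The value $\delta_t$ is determined by the state and $g_t$. Here $\Psi_t$ does not depend on $t$, is monotone, and commutes with adding constants. So $|\delta_t|$ is at most the oscillation of $p_t$ on $\mathcal N$, which is at most $2\Gamma D$. The stored sum, the phase number and the phase's starting time thus take $O(L)$ bits.

Let $Z=\sum_{t=2}^T\|\zeta_t\|^2$. At a restart, the unrounded sum exceeds $2W_n$. Lemma 3 then gives $2Z/\kappa>2\kappa D^2$. Hence the last value of $\kappa$ satisfies

$$\kappa_{\rm last}\le48H+\Gamma/D+2\sqrt Z/D.$$

In any phase of length $n$, we have $\sum\delta_t\le3W_{n-1}+W_n\le4W_n$. The phase therefore contributes at most $6W_n$. Summing over phases gives, for all $u$ simultaneously,

$$\sum_{t\le T}[p_t(x_t)-p_t(u)]\le24\kappa_{\rm last}D^2+12\varepsilon T.$$

Jensen's inequality and (12) complete the proof. For convex $f_t$, the same display bounds $\mathrm{Regret}_T$ on every sample path. ∎

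### A.5 Proof of Theorem 5

By Lemma 3,

$$\mathbb E[\mathrm{Regret}_T(u)]\le3W_T+\frac8\lambda\sum_{t=2}^T\frac{\mathbb E\|\zeta_t\|^2}{t}.$$

Put $s^2=\sigma_{\max}^2+\Sigma_{\max}^2$ and $V=\sigma_{1:T}^2+\Sigma_{1:T}^2$. By (12), each numerator is at most $6s^2$, and the numerators sum to at most $6V$. If $V=0$, the sum vanishes. Otherwise, splitting it at $t_0=\lceil V/s^2\rceil$ bounds it by $6s^2(2+\ln t_0)$. Finally, $W_T=O(HD^2+GD+\varepsilon T)$. ∎

### A.6 Proof of Corollary 2

Since $B$ is non-decreasing in its first argument, we prove the upper bound for $G'=8G$ and the lower bound for $G'=G/2$.

Given $u$, let $u'$ minimize $r+G'\|\cdot-u\|$ on $\mathcal X$. Optimality gives $\|\mu s+\alpha u'\|\le G'$ for some $\alpha\ge0$ and some subgradient $s$ of the $\ell_1$-norm or trace norm at $u'$. Each nonzero coordinate or singular value of $u'$ contributes at least $\mu^2$ to this squared norm. Thus $u'$ has sparsity or rank at most $k'=\lfloor G'^2/\mu^2\rfloor=O(k)$.

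On the set of such points, $r$ is $2G'$-Lipschitz. An $\varepsilon/(3G')$-net of this set is therefore a codebook. For vectors, count supports and apply the volumetric bound. For matrices, the unit sphere of rank at most $k'$ has a $\delta$-net of size $(9/\delta)^{(2n+1)k'}$ [Candès and Plan, 2011], and we also discretize the norm.

Conversely, a point $u$ of sparsity or rank at most $\lfloor k/16\rfloor$ has a subgradient of $r$ of norm at most $G/4$. Then (1), with constant $G/2$, forces $\|\pi(u)-u\|\le4\varepsilon/G$. So the codebook covers all these points.

They contain a ball of radius $R$ and dimension $\Omega(k)$ for vectors, or $\Omega(kn)$ for matrices. Comparing volumes gives the terms with $\log(GR/\varepsilon)$. For vectors, the Gilbert–Varshamov bound also gives $\exp(\Omega(k\log(2d/k)))$ such points at pairwise distance $\Omega(R)$. ∎

### A.7 Proof of Theorem 6

In this proof $g_t$ is the rounded gradient, which still has norm at most $G$. The vectors $z_t$ and $x_t$ have at most $k$ nonzero coordinates. Summing the $k+1$ largest magnitudes of $z_{t-1}-g_t$ gives

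$$\|z_t\|_1+(k+1)c_t\le\|z_{t-1}\|_1+\sqrt{k+1}\,G\le\|z_{t-1}\|_1+(k+1)\mu.$$

By induction, $\|z_t\|_1\le(k+1)b_t\le(k+1)\mu t$, so $b_t\ge0$. All stored numbers are multiples of $\mu/T$, which gives the memory bound. Linear-time selection gives the running time.

For $b\ge0$, let

$$\varphi(z,b)=\max_{x\in\mathcal X}\{\langle z,x\rangle-b\|x\|_1-\|x\|^2/(2\eta)\}.$$

This function is $\eta$-smooth in $z$ and depends only on $S_b(z)$. The maximizer is $\Pi_{\mathcal X}(\eta S_b(z))$. Since $S_{b_t}\circ S_{c_t}=S_{b_{t-1}+\mu}$,

$$\varphi(z_t,b_t)=\varphi(z_{t-1}-g_t,b_{t-1}+\mu)\le\varphi(z_{t-1},b_{t-1})-p_t(x_t)+\eta G^2/2.$$

Also $\|z_T+\sum_tg_t\|_\infty\le\sum_tc_t=\mu T-b_T$. Hence $\varphi(z_T,b_T)\ge-\sum_tp_t(u)-R^2/(2\eta)$, and so $\sum_t[p_t(x_t)-p_t(u)]\le GR\sqrt T$.

The best comparator satisfies $\mu\|u\|_1\le GR$, by comparison with $0$. Sparsity gives $\mu\|x_t\|_1\le GR$. Rounding the gradients therefore costs at most $2GR/T$ per round. ∎

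## B Supporting lemmas

### B.1 Proof of Lemma 1

Write $A=(\alpha n,\tau_A)$ with $\|n\|=1$ and $0\le\alpha<\tau_A$. Define a linear map $\Lambda$ on points $(z,\tau)$ as follows. It multiplies the two coordinates $\tau\pm\langle n,z\rangle$ by $\sqrt{(\tau_A\mp\alpha)/(\tau_A\pm\alpha)}$, and fixes the component of $z$ orthogonal to $n$. This Lorentz transformation preserves $\det$ and $\mathcal C$, and $\Lambda A=\sqrt{\det A}\,\mathbf e$.

For $(y,s)=\Lambda E/\sqrt{\det A}$, set $\operatorname{tr}E=s$ and $|E|^2=2(\|y\|^2+s^2)$. Part (a) follows from $\|y\|+|s|\le|E|$. If $E\in\mathcal C$, then $\|y\|\le s$. Hence $|E|\le2s$ and $(1+s)^2-\|y\|^2\ge1+2s$, which proves (b). ∎

### B.2 Proof of Lemma 2

Write $\hat v=(v,r(v))$, so that $P(v)=\langle P,\hat v\rangle$. Let $|\cdot|_*$ be the norm dual to $|\cdot|$. For $Y\succeq A$ and $\tau=\tau(Y)$, we have

$$|\xi|_*\le\langle Y,\xi\rangle\quad(\xi\in\mathcal C),\qquad|\hat v-\hat v'|_*\le2D\tau\quad(v,v'\in\mathcal N).\tag{13}$$

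Indeed, $|E|\le1$ implies $A\pm E\in\mathcal C$. Self-duality then gives the first bound. It also follows that $E=(z,s)$ has $\|z\|,|s|\le\tau(A)\le\tau$, which with (2) gives the second.

For $v,v'\in\mathcal N$, define the *midpoint defect*

$$\xi_{v,v'}=\frac{\hat v+\hat v'}2+\varepsilon\mathbf e-\hat v'',\qquad v''=\pi\Big(\frac{v+v'}2\Big).$$

By (1) and the convexity of $r$, every defect lies in $\mathcal C$.

Let $\mathcal A$ consist of the defects, the differences $\hat v-\hat v'$, the vector $\mathbf e$, and the vector representing $\operatorname{tr}$. It has at most $2|\mathcal N|^2+2$ elements and does not depend on $Y$. Define the seminorm

$$\|F\|_{\mathcal A}=\max_{a\in\mathcal A\setminus\{0\}}\frac{|\langle F,a\rangle|}{|a|_*}\le|F|.$$

We use two lemmas. The first says that this seminorm is cheap to approximate. The second splits any error that is small in this seminorm into a relative error and a remainder that is small in norm.

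**Lemma 4.** *Every subset of $\{F:|F|\le\rho\}$ contains an $\alpha$-net of itself in $\|\cdot\|_{\mathcal A}$ of size at most $(2|\mathcal A|+1)^{4\rho^2/\alpha^2}$.*

**Lemma 5.** *Let $Y\succeq A$ and $m(v,v')=2\Delta_Y(v)+2\Delta_Y(v')+\tau(Y)\bar\varepsilon$. If $\|F\|_{\mathcal A}\le\alpha$, then some $F'$ with $|F'|\le\alpha$ satisfies*

$$|\langle F-F',\hat v-\hat v'\rangle|\le\alpha\,m(v,v')\quad\text{for all }v,v'\in\mathcal N.$$

By Lemma 4, choose a $\theta$-net $\mathcal Q_0$ of $\mathcal U=\{F\succeq2\theta A:|F|\le3\}$ and a $\frac12$-net $\mathcal Q_1$ of $\{F:|F|\le1\}$. With $\theta_i=2^{-i}\theta$, let

$$\mathcal Q=\Big\{F_0+\sum_{i=1}^L\theta_{i-1}F_i:\ F_0\in\mathcal Q_0,\ F_1,\dots,F_L\in\mathcal Q_1\Big\}.$$

This set has the stated size. The sum over $i$ has norm at most $2\theta$, so $\mathcal Q\subset\mathcal C$ by Lemma 1(a).

Given $E$ and $Y$, set $E_0=E+3\theta Y$. Then $\operatorname{tr}E_0\le3/2$, so $E_0\in\mathcal U$. Choose $F_0\in\mathcal Q_0$ such that $R_0=E_0-F_0$ has $\|R_0\|_{\mathcal A}\le\theta_0$.

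For $i=0,\dots,L$, apply Lemma 5 to $R_i$ with $\alpha=\theta_i$, obtaining $R_i'$ with $|R_i'|\le\theta_i$. If $i<L$, choose $F_{i+1}\in\mathcal Q_1$ such that $R_{i+1}=R_i'-\theta_iF_{i+1}$ has $\|R_{i+1}\|_{\mathcal A}\le\theta_{i+1}$. Let $E'$ be the resulting element of $\mathcal Q$.

We have $\|E'-E_0\|_{\mathcal A}\le3\theta$. Testing against $\operatorname{tr}$ and $\mathbf e$ gives

$$|\operatorname{tr}(E'-E_0)|\le3\theta\le3\theta\operatorname{tr}Y,\qquad|\tau(E'-E_0)|\le3\theta\tau.$$

Since $E_0-E=3\theta Y$, this proves (5).

Next, $E_0-E'=\sum_{i=0}^L(R_i-R_i')+R_L'$. Lemma 5 and (13) give

$$|\langle E_0-E',\hat v-\hat v'\rangle|\le2\theta\,m(v,v')+2^{-L}\theta\cdot2D\tau\le3\theta\,m(v,v').$$

Let $v'$ minimize $Y$ on $\mathcal N$. Then $\langle E_0-E,\hat v-\hat v'\rangle=3\theta\Delta_Y(v)$, and (6) follows with $c=E'(v')-E(v')$. ∎

### B.3 Proof of Lemma 3

Let $\omega_t^-$ and $\omega_t^+$ be minimizers in $\Psi_t(P_t^-)$ and $\Psi_t(P_t)$, respectively. The objective in (7) is a linear function of $\omega$ plus $\frac{\kappa_t}2\|\bar\omega\|^2$. So any minimizer $\omega^*$ satisfies

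$$h(\omega)-\tfrac{\kappa_t}2\mathrm{Var}(\omega)\ge\Psi_t(h)+\tfrac{\kappa_t}2\|\bar\omega-\bar\omega^*\|^2.\tag{14}$$

For $P\in\mathcal C$ with $\tau=\tau(P)>0$, strong convexity of $\tilde r$ gives $P(\omega)\ge P(\bar\omega)+\frac{\tau\lambda}2\mathrm{Var}(\omega)$. Together with (3), this yields

$$\tfrac\lambda2\mathrm{Var}(\omega)\le\Delta_P(\omega)/\tau+\varepsilon.\tag{15}$$

Write $U_t(\omega)=P_t^-(\omega)-\frac{\kappa_t}2\mathrm{Var}(\omega)$, and note that $\Gamma D\le\kappa D^2$.

**Effect of compression.** Let $d_t=U_t(\omega_t^+)-\Psi_t(P_t^-)\ge0$ and $\Delta=\Delta_{P_t^-}(\omega_t^+)$. We have $\Psi_t(P_t^-)\le\min_{\mathcal N}P_t^-$ and $\tau(P_t^-)\ge t/2$. Hence (15) gives

$$\Delta\le d_t+\tfrac{\kappa_t}2\mathrm{Var}(\omega_t^+)\le d_t+\tfrac12\kappa D^2+\tfrac12\Delta+\tfrac14\varepsilon t.$$

By (4) and $\beta_t\le1/4$, it follows that $q_t(\omega_t^+)\le d_t/2+\beta_tW_t$. On the other hand, $q_t\ge0$ implies

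$$0\le\Psi_t(P_t^-)-\Psi_t(P_t)-c_t=q_t(\omega_t^+)-d_t.$$

Thus $d_t\le2\beta_tW_t$. Using (14), we conclude that

$$\Psi_t(P_t^-)\le\Psi_t(P_t)+c_t+\beta_tW_t,\qquad\kappa\|\bar\omega_t^+-\bar\omega_t^-\|^2\le4\beta_tW_t.\tag{16}$$

**First inequality.** The definition of $\delta_t$ and (16) give

$$\sum_{t\le n}p_t(x_t)\le\sum_{t\le n}\delta_t+\Psi_n(P_n)+\sum_{t\le n}c_t-\Psi_0(\tilde r)+W_n/4.$$

For $v=\pi(u)$, the argument of (11) yields

$$\Psi_n(P_n)+\sum_{t\le n}c_t\le\tilde r(v)+\sum_{t\le n}p_t(u)+\varepsilon n.$$

Also $\tilde r(v)-\Psi_0(\tilde r)\le\Gamma D+\kappa D^2/2$ by (2). Together these prove the first inequality.

**Second inequality.** Put $\rho_t=\|x_t-\bar\omega_t\|$. By (1), $\|a_t\|\le\Gamma/2$ and strong convexity,

$$p_t(x_t)\le p_t(\omega_t)-\tfrac\lambda2\mathrm{Var}(\omega_t)+\varepsilon-\tfrac\Gamma2\rho_t.$$

Bound $\Psi_{t-1}(P_{t-1})$ by (14) at $\omega_t$. Since $\kappa_{t-1}+\lambda\ge\kappa_t$, we get

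$$\delta_t\le\varepsilon+U_t(\omega_t)-U_t(\omega_t^-)-\tfrac\kappa2\|\bar\omega_t-\bar\omega_{t-1}^+\|^2-\tfrac\Gamma2\rho_t.$$

Applying (14) to $h=P_{t-1}+p_{t-1}$ gives

$$U_t(\omega_t)-U_t(\omega_t^-)\le\langle a_t-a_{t-1},\bar\omega_t-\bar\omega_t^-\rangle-\tfrac{\kappa_t}2\|\bar\omega_t-\bar\omega_t^-\|^2.$$

By Young's inequality,

$$\delta_t\le\varepsilon+\frac{\|a_t-a_{t-1}\|^2}{\kappa_t}-\frac\kappa4\|\bar\omega_t-\bar\omega_t^-\|^2-\frac\kappa2\|\bar\omega_t-\bar\omega_{t-1}^+\|^2-\frac\Gamma2\rho_t.\tag{17}$$

In particular, $\delta_t\le\varepsilon+\Gamma^2/\kappa\le W_t$.

For $t\ge2$, let $\phi(x)=\nabla F_{t-1}(x)-\lambda x$, so that $a_t-a_{t-1}=\zeta_t+\phi(x_t)-\phi(x_{t-1})$. The map $\phi$ is $2H$-Lipschitz because $\lambda\le H$, and its norm is at most $\Gamma/2$. Hence $\|\phi(x_i)-\phi(\bar\omega_i)\|^2\le2H\Gamma\rho_i$ for $i\in\{t-1,t\}$, and

$$\|a_t-a_{t-1}\|^2\le2\|\zeta_t\|^2+12H\Gamma(\rho_t+\rho_{t-1})+24H^2\|\bar\omega_t-\bar\omega_{t-1}\|^2.$$

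Since $\kappa_t\ge\kappa\ge48H$,

$$\begin{aligned}\frac{\|a_t-a_{t-1}\|^2}{\kappa_t}\le{}&\frac{2\|\zeta_t\|^2}{\kappa_t}+\frac\Gamma4(\rho_t+\rho_{t-1})\\&+\frac\kappa{32}\Big(\|\bar\omega_t-\bar\omega_{t-1}^+\|^2+\|\bar\omega_{t-1}^+-\bar\omega_{t-1}^-\|^2+\|\bar\omega_{t-1}^--\bar\omega_{t-1}\|^2\Big).\end{aligned}$$

Now sum (17). Its negative terms absorb the $\rho$ terms and the first and third squared distances. By (16), the middle distances contribute at most $W_n/32$. Apart from the $\zeta_t$ terms, what remains is at most $\varepsilon n+\|a_1\|^2/\kappa+W_n/32\le W_n$. ∎

### B.4 Proof of Lemma 4

In the inner product that defines $|\cdot|$, each functional $a/|a|_*$ is represented by a unit vector. Given $F$, start from $F'=0$. While $\|F-F'\|_{\mathcal A}>\alpha/2$, move $F'$ by $\alpha/2$ along the appropriately signed unit vector of a violated test.

Each step decreases $|F-F'|^2$ by at least $\alpha^2/4$, so there are at most $4\rho^2/\alpha^2$ steps. There are therefore at most $(2|\mathcal A|+1)^{4\rho^2/\alpha^2}$ outcomes. Two points with the same outcome are within $\alpha$ of each other in $\|\cdot\|_{\mathcal A}$. Keep one point of the given set for each outcome that occurs. ∎

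### B.5 Proof of Lemma 5

Let $\omega$ be any distribution on pairs $(v,v')\in\mathcal N^2$, and put $y=\mathbb E_\omega[\hat v-\hat v']$ and $\tau=\tau(Y)$. We first show that

$$\langle F,y\rangle\le\alpha\big(|y|_*+\mathbb E_\omega m(v,v')\big).\tag{18}$$

Let $J=2L$, and draw $2^J$ independent pairs from $\omega$. Place their first components at the leaves of a complete binary tree. Label each internal node by $\pi$ of the midpoint of its children's labels.

Let $S_j$ be the average of $\hat v$ over the labels at height $j$. Then $S_j+\varepsilon\mathbf e-S_{j+1}$ is an average of midpoint defects. Hence

$$\Xi=S_0+J\varepsilon\mathbf e-S_J$$

is a nonnegative combination of defects. The root is a codeword, so $\langle Y,S_J\rangle\ge\min_{\mathcal N}Y$. It follows that

$$\mathbb E\langle Y,\Xi\rangle\le\mathbb E_\omega\Delta_Y(v)+J\varepsilon\tau.$$

Applying (13) to each defect gives

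$$|\Xi|_*\le\langle Y,\Xi\rangle,\qquad|\langle F,\Xi\rangle|\le\alpha\langle Y,\Xi\rangle.$$

Define $S_j'$ and $\Xi'$ in the same way from the second components. Then

$$S_0-S_0'=(S_J-S_J')+\Xi-\Xi',\qquad S_J-S_J'\in\mathcal A.$$

Therefore

$$\langle F,S_0-S_0'\rangle\le\alpha\big(|S_J-S_J'|_*+\langle Y,\Xi+\Xi'\rangle\big)\le\alpha\big(|S_0-S_0'|_*+2\langle Y,\Xi+\Xi'\rangle\big).$$

The vector $S_0-S_0'$ averages $2^J$ independent vectors with mean $y$. The norm $|\cdot|_*$ comes from an inner product, so (13) gives

$$\mathbb E|S_0-S_0'|_*\le|y|_*+2^{-L}\cdot2D\tau\le|y|_*+D\tau/T.$$

Taking expectations proves (18), because $4J\varepsilon+D/T=\bar\varepsilon$.

Finally, the minimax theorem and (18) yield

$$\min_{|F'|\le\alpha}\max_\omega\mathbb E_\omega\big[\langle F-F',\hat v-\hat v'\rangle-\alpha\,m(v,v')\big]=\max_\omega\big\{\langle F,y\rangle-\alpha|y|_*-\alpha\,\mathbb E_\omega m\big\}\le0.$$

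A minimizing $F'$ satisfies the required bound for every ordered pair $(v,v')$. Since $m$ is symmetric, the bound also holds in absolute value. ∎
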